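\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Hole}{\mathrm{Hole}_{N,r}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{deff}[theorem]{Definition}

\begin{document}
\thispagestyle{empty}

\noindent{\large\bf The decay of the hole probability for Gaussian random SU($m+1$) polynomials in many variables.}
\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}\par
We study the probability that a Gaussian random SU($m+1$) polynomial of degree $N$ has no zeros in a ball of fixed radius $r$ when the dimension $m$ is allowed to grow. We find its logarithm up to powers of $N$, uniformly in $m$. In particular the known bound $e^{-cN^{m+1}}$ cannot be made uniform in the dimension. For fixed $N\ge2$ and $m\to\infty$ we show that the probability is $e^{-(I_N(r)+o(1))m}$, and we compute $I_N(r)$ for every $r$. This exponent agrees with the volume formula for tubes about a hypersurface precisely when $r^2\le\frac1{2(N-1)}$.

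\section{Introduction and notation}

A random holomorphic function has a hole in a domain if it does not vanish there. Sodin and Tsirelson found the order of the hole probability for the flat Gaussian entire function, \cite{ST}. We consider the Gaussian random SU($m+1$) polynomial
$$\psi(z)=\sum_{|j|\le N}\alpha_j\sqrt{\tbinom Nj}\,z^j,\qquad z\in\C^m,$$
where $\binom Nj$ is the multinomial coefficient and the $\alpha_j$ are independent standard complex Gaussians. Its covariance is $(1+\langle z,z'\rangle)^N$. Let $\Hole$ be the event that $\psi$ has no zeros in $B(0,r)=\{|z|<r\}$.

Zrebiec proved that $-\log\Prob(\Hole)$ has order $N^{m+1}$ as $N\to\infty$, \cite{Z}. The upper bound on the probability was extended to compact K\"ahler manifolds in \cite{SZZ}. Zhu computed the leading constant for polydisks of radius at least one, \cite{Zhu}, and sharp results in one variable can be found in \cite{ZZ}, \cite{WX}. In all of these works the dimension is fixed. We determine what happens without this restriction, a question which to our knowledge has not been treated. Our first result covers all degrees and dimensions at once.

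\begin{theorem}\label{uniform}
Let
$$d_k=\binom{m+k-1}{k},\qquad V_k=\binom Nk r^{2k},\qquad \Lambda=\max_{1\le k\le N}\min\{d_k,\ mV_k\}.$$
For each $r>0$ there exists $C_r$ such that for all $m,N\ge1$
$$e^{-C_rN^3\Lambda}\le \Prob(\Hole)\le e^{-\Lambda/(11N^2)}.$$
\end{theorem}

For fixed $m$ we have $\Lambda\asymp N^{m-1}$, and the theorem is weaker than that of \cite{Z}. However $\Lambda\le m(1+r^2)^N$ always holds. So there is no bound $e^{-cN^{m+1}}$ in which $c$ and the threshold for $N$ are both independent of $m$, and for fixed $N$ the true order of the exponent is $m$.

Our main result gives the exact exponent in that case. For $N\ge 2$ put
$$\xi(q)=(1+q)^N-1-Nq,\qquad \omega^2=\xi''(0)=N(N-1),$$
\begin{equation}\label{Edef}
E(s)=\min_{\zeta\ge1}\left(\frac{\log\zeta}{\zeta-1}\Big(s\xi'(s)+(\zeta-1)\xi(s)\Big)\right)^{1/2},\qquad s\ge0,
\end{equation}
where the fraction is read as $1$ at $\zeta=1$.

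\begin{theorem}\label{main}
Fix $N\ge2$ and $r>0$, and let
$$\Phi_r(s,t)=(E(s)+Nt)^2+1+\log x-x,\qquad\text{where }\ x=Nt^2\,\frac{1+r^2}{r^2-s}.$$
Then
$$\lim_{m\to\infty}-\frac1m\log\Prob(\Hole)=I_N(r):=\sup_{0\le s<r^2,\ \ 0<t\le1/\omega}\Phi_r(s,t).$$
\end{theorem}

\begin{theorem}\label{transition}
Let $N\ge2$, and for $r^2<\frac1{N-1}$ let $J_N(r)=-\log\big(1-\frac{Nr^2}{1+r^2}\big)$. Then
$$I_N(r)=J_N(r)\ \text{ if }\ r^2\le\tfrac1{2(N-1)},\qquad I_N(r)<J_N(r)\ \text{ if }\ \tfrac1{2(N-1)}<r^2<\tfrac1{N-1}.$$
For quadrics, $I_2(r)=2r^4-\frac12+\log(2+2r^2)$ whenever $r^2\ge\frac12$.
\end{theorem}

By invariance, $\Prob(\Hole)$ is the expected proportion of $\C P^m$ at distance at least $\theta=\arctan r$ from the random hypersurface. For an embedded tube about a smooth hypersurface of degree $N$, Gray's formula \cite{G} gives this proportion as $(1-N\sin^2\theta)^m=e^{-mJ_N(r)}$. We do not use that formula. Theorem \ref{transition} locates the radius at which it stops giving the correct exponent, and shows that $I_N$ is not analytic there.

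To prove Theorem \ref{main} we examine the minimum of $|\psi|$ on a smaller concentric sphere. A hole forces this minimum to be large, because $\psi$ cannot vanish on the part of the complex tangent hyperplane which lies in $B(0,r)$. The Kac--Rice formula bounds the probability of such a minimum. Conversely, we show that if the sphere is chosen correctly then one critical point with the right value and normal derivative usually produces a hole.

The tools come from spin glass theory. The Kac--Rice method is used as in \cite{ABC}, and the passage from a critical point to a model without linear term on its tangent space follows ideas of Subag \cite{S} and Huang and Sellke \cite{HS}. The closest real problem is that of large deviations of the ground state of a spherical spin glass in a random field. It was studied for quadratic models in \cite{FL}, \cite{DZ}, and by the replica method for general models in \cite{LFL}.

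From here until the proof of Theorem \ref{uniform}, $N\ge2$ is fixed, $n=m-1\to\infty$, and constants do not depend on $m$. A sequence of events is {\em negligible} if for every $K$ its probability is eventually less than $e^{-Km}$. If $\eta$ is a polynomial with nonnegative coefficients, a {\em polynomial of type $\eta$} is a centered, circularly symmetric Gaussian holomorphic polynomial with covariance $\eta(\langle y,y'\rangle)$.

\section{SU($m+1$) invariance}

Fix $b>1$ and let $\rho^2=1/(b-1)$. For $\nu\in\C$ and $y\in\C^n$ put
$$z=\rho\,(1+b\nu,\ \sqrt b\,y),\qquad F(\nu,y)=(1+\rho^2)^{-N/2}\psi(z),$$
$$\sigma=1+\nu,\qquad v=|\sigma|^2-1,\qquad u=v+(b-1)|\nu|^2=2\Re\nu+b|\nu|^2 .$$
Then $1+|z|^2=(1+\rho^2)(1+u+|y|^2)$. The sphere $|z|=\rho$ becomes $\Sigma=\{u+|y|^2=0\}$, and
\begin{equation}\label{ball}
B(0,r)=\{u+|y|^2<s\},\qquad\text{where }\ b=\frac{1+r^2}{r^2-s}.
\end{equation}
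The covariance of $F$ is $(\sigma\bar\sigma'+(b-1)\nu\bar\nu'+\langle y,y'\rangle)^N$. Expanding in the corresponding orthonormal basis gives
\begin{equation}\label{expand}
F=\sqrt m\Big(a\sigma^N+a'\sqrt{N(b-1)}\,\nu\sigma^{N-1}\Big)+\sqrt N\sigma^{N-1}\sum_{i=1}^nA_iy_i+H(\nu,y).
\end{equation}
Here $a\sqrt m$, $a'\sqrt m$ and the $A_i$ are independent standard complex Gaussians. The remainder $H$ is independent of them, and its value and first derivatives vanish at $(0,0)$. For fixed $\nu$, $H(\nu,\cdot)$ is a polynomial of a type $\eta_\nu$ which satisfies
\begin{equation}\label{slice}
\eta_\nu'(q)=\xi'(u+q)-\xi'(v).
\end{equation}
In particular $H(0,\cdot)$ has type $\xi$.

Let $W$ be the real $2n\times2n$ Hessian of $m^{-1/2}\Re H(0,\cdot)$ at $0$. Its eigenvalues are plus and minus the singular values of a complex symmetric matrix whose real and imaginary parts are independent GOE matrices. By asymptotic freeness, their empirical distribution tends to the semicircle law $sc$ on $[-2\omega,2\omega]$. By Gaussian concentration, for each bounded Lipschitz test function a fixed deviation from this limit is negligible; see \cite[Sections 2.3 and 5.4]{AGZ}. For $0<t<1/\omega$ and $\mu_t=\omega^2t+1/t>2\omega$ one has
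\begin{equation}\label{sc}
\int\frac{d\,sc(\tau)}{\mu_t+\tau}=t,\qquad \int\log(\mu_t+\tau)\,d\,sc(\tau)=-\log t+\frac{\omega^2t^2}2 .
\end{equation}

Give $\Sigma$ the Euclidean metric of the coordinates $(\sqrt b\,\nu,y)$, in which it has radius $b^{-1/2}$. On $\Sigma\times S^1$ consider $X=\Re(e^{-i\theta}F)$. The group U($m$)$\times S^1$ acts transitively on this manifold and preserves the law of $X$.

\begin{lemma}\label{KR}
Let $\mathcal P$ be a measurable property of a field and a point which is invariant under this action. The expected number of critical points of $X$ with property $\mathcal P$ is
$$e^{o(m)}\Big(\frac e{Nb}\Big)^m\,\Ex_*\Big[\,\big|\det(m^{-1/2}\nabla^2X)\big|\,1_{\mathcal P}\Big],$$
evaluated at $(\nu,y,\theta)=0$. Under $\Ex_*$ all $A_i$ vanish, $(a,a')$ is real with density $\frac m\pi e^{-m(a^2+a'^2)}$, and $H$ is independent of $(a,a')$ with its original law.

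If $a>0$, the absolute determinant equals $a|\det\mathcal H|$, where $\mathcal H$ is the Hessian of $m^{-1/2}|F|$ on $\Sigma$ at $0$. The matrix $\mathcal H$ has size $2n+1$, and its block in the $y$ directions is
$$\mu+W,\qquad \mu=-Na-a'\sqrt{N(b-1)}.$$
\end{lemma}

\begin{proof}
By (\ref{expand}), $0$ is critical exactly when $a,a'$ are real and all $A_i$ vanish. The density of the gradient at zero is a constant times $(\pi N)^{-n}$, and $\Sigma$ has volume $e^{o(m)}(\pi e/(bm))^m$. Rescaling the determinant contributes $m^m$. The first statement is now the Kac--Rice formula, \cite[Chapter 6]{AW}. Since the Gaussian space is finite dimensional, that formula is an instance of the coarea formula and holds for every measurable $\mathcal P$.

As $|F|=\max_\theta X$, the matrix $\mathcal H$ is the Schur complement of the entry $m^{-1/2}\partial_\theta^2X=-a$. The mixed derivatives in $\theta$ and $y$ vanish. Along the geodesics of $\Sigma$ in the $y$ directions $\nu=-\frac12|y|^2+O(|y|^4)$, which gives the block.
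\end{proof}

\section{The maximum of a random polynomial in many variables}

We will use the following standard consequences of Dudley's entropy bound and Gaussian concentration. They hold for real Gaussian polynomials as well.

\begin{proposition}\label{std}
i) On a fixed ball of $\C^n$, a polynomial of a fixed type and its derivatives of order at most three are bounded in operator norm by $K\sqrt n$, except with probability $e^{-cK^2n}$, for all $K\ge K_0$.

ii) If $P$ has type $q^k$, then $\Ex\max_{|y|\le1}|P|\le C\sqrt{kn}$ with an absolute constant $C$.
\end{proposition}

For $\ell\ge0$ define
$$\mathcal G(\eta,\ell)=\frac12\inf_\chi\left\{\eta'(0)\chi(0)+\int_0^\ell\Big(\eta''\chi+\frac1\chi\Big)\right\},$$
the infimum being over continuous, positive, concave, nonincreasing $\chi$ on $[0,\ell]$. We need two published results.

\smallskip
(CS) \cite[Theorem 1]{CS}. If $Y$ is a centered real Gaussian polynomial on $\R^d$ with covariance $\eta(y\cdot y')$, then $d^{-1/2}\max_{|y|^2=\ell}Y\to\mathcal G(\eta,\ell)$ in $L^1$ as $d\to\infty$. In the notation of \cite{CS}, $\ell=1$ and $\chi(q)=L-\int_0^q\alpha$. Other $\ell$ follow by scaling, and by rotation invariance the linear term acts as an external field of strength $\sqrt{\eta'(0)}$.

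(T) Talagrand's positivity principle, \cite[Theorem 1]{P}. For each $\epsilon>0$ there is $C_\epsilon$ with the following property. On the unit sphere of any $\R^d$ there is a random function $g$, a mixture of centered Gaussian fields of variance at most $C_\epsilon$, such that for every probability measure $\pi$ on the sphere, two independent samples from the probability measure proportional to $e^g\pi$ have scalar product at most $-\epsilon$ with probability at most $\epsilon$, on average over $g$.
\smallskip

Upper bounds for the maxima of complex Gaussian tensors were given in \cite{DM}. We need a two-sided estimate for inhomogeneous polynomials.

\begin{lemma}\label{max}
If $P$ has type $\eta$ on $\C^n$, then $n^{-1/2}\max_{|y|^2\le\ell}|P|\to\mathcal G(\eta,\ell)$ in probability. The same holds with $\Re P$ in place of $|P|$.
\end{lemma}

\begin{proof}
By scaling and the maximum principle we work on the unit sphere. As $e^{i\theta}P$ has the law of $P$, taking finitely many phases reduces the claim to $\Re P$. Write $q=\langle y,y'\rangle$. The field $\sqrt2\Re P$ has covariance $\Re\eta(q)$. Let $Y$ be an independent real field on $\R^{2n}$ with covariance $\eta(\Re q)$.

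Fix $\delta>0$. Every nonreal $q$ has a power with negative real part. By compactness there are $L$ and $\epsilon\in(0,\delta/L)$ such that
$$|q|\le1\ \text{ and }\ \Re q^l>-\epsilon\ \text{ for all } l\le L\qquad\Longrightarrow\qquad|\Im q|<\delta .$$
Now $\Re q^l$ is the real scalar product of the unit vectors $y^{\otimes l}$ and $y'^{\otimes l}$. Let $g_1,\dots,g_L$ be independent perturbations given by (T) for these tensor powers. For $\beta\geq2$ and $\tau\in[0,1]$ set
$$f(\tau)=\Ex\log\int\exp\Big(\beta\sqrt n\big(\sqrt{2\tau}\Re P+\sqrt{1-\tau}\,Y\big)+\sum_lg_l(y^{\otimes l})\Big)dy,$$
where $dy$ is the uniform probability measure. Brackets will denote the average over independent samples from the associated Gibbs measure. Gaussian integration by parts gives
$$f'(\tau)=\tfrac12\beta^2n\,\Ex\big\langle\eta(\Re q)-\Re\eta(q)\big\rangle .$$
Apply (T) to each $g_l$, conditionally on all the other fields. This gives $|\Im q|<\delta$ except with probability $\delta$, and so $|f'|\le C\beta^2\delta n$.

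By Jensen's inequality the perturbations change $f$ by at most $LC_\epsilon$. Without them, $f(0)/(\beta n)$ and $f(1)/(\beta n)$ are within $C\beta^{-1}\log\beta$ of the expected maxima of $Y/\sqrt n$ and $\sqrt2\Re P/\sqrt n$. To see this, integrate over the cap of radius $1/\beta$ about the maximum and use Proposition \ref{std}. Let $n\to\infty$, then $\delta\to0$, then $\beta\to\infty$. The lemma follows from (CS) with $d=2n$ and Gaussian concentration.
\end{proof}

We next solve the variational problem for $\eta=\xi$.

\begin{lemma}\label{profile}
Let $s>0$. There are $t=t(s)\in(0,1/\omega]$ and $\lambda\ge0$ such that $\varphi(q)=t-\lambda q$ is positive on $[0,s]$ and $h(q)=q/(t\varphi(q))$ satisfies
$$h(s)=\xi'(s),\qquad\int_0^qh\ge\xi(q)\quad(0\le q\le s).$$
Moreover
$$\int_0^s\xi''\varphi=\int_0^s\frac1\varphi=\mathcal G(\xi,s)=E(s).$$
The functions $t(s)$ and $E(s)$ are continuous, and tend to $1/\omega$ and $0$ as $s\to0$.
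\end{lemma}

\begin{proof}
As $\zeta$ runs over $[1,\infty)$, the integral $\int_0^1\frac{\tau\,d\tau}{\zeta-(\zeta-1)\tau}$ decreases from $\frac12$ to $0$. Choose $\zeta$ so that it equals $\xi(s)/(s\xi'(s))\in(0,\frac12]$. Define $\varphi$ by $t^2=s\zeta/\xi'(s)$ and $\varphi(s)=t/\zeta$. These numbers depend continuously on $s$, with $\zeta\to1$ and $t\to1/\omega$ as $s\to0$. By construction $\Gamma(q)=\int_0^qh-\xi(q)$ and $\Gamma'$ vanish at both $0$ and $s$.

Thus $\Gamma''=\varphi^{-2}-\xi''$ is orthogonal to the affine functions. It has the sign of the convex function $(\xi'')^{-1/2}-\varphi$, so $\{\Gamma''<0\}$ is an interval, possibly empty. By orthogonality this interval cannot reach either endpoint. Hence $\Gamma''(0)\ge0$, which says $t\le1/\omega$. Also $\Gamma\ge0$, by convexity outside the interval and by concavity inside it.

For an admissible $\chi$, the inequality $1/\chi\ge2/\varphi-\chi/\varphi^2$ gives
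$$\int_0^s\Big(\xi''\chi+\frac1\chi\Big)\ge2\int_0^s\frac1\varphi-\int_0^s\Gamma''\chi=2\int_0^s\frac1\varphi-\int_0^s\Gamma\,d\chi'\ge2\int_0^s\frac1\varphi,$$
with equality for $\chi=\varphi$. So it suffices to minimize over affine $\chi$. Fixing $\chi(0)/\chi(s)$ and optimizing over the scale gives (\ref{Edef}).
\end{proof}

The next lemma is the first key step. Its exceptional event must be negligible, since it will be weighted by an exponentially large factor in Lemma \ref{KR}. The proof combines Chatterjee's argument for disorder chaos \cite{C} with Subag's observation that an average over nearly orthogonal points concentrates better, \cite{S}.

\begin{lemma}\label{cover}
Let $P$ have type $\xi$ on $\C^n$, and let $s>0$ and $0<\epsilon<E(s)$. Outside a negligible event, $a\sqrt n+P$ has a zero in $\{|y|^2<s\}$ for every $a\in(0,E(s)-\epsilon]$.
\end{lemma}

\begin{proof}
We first claim that for all $\ell,\delta>0$, outside a negligible event,
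\begin{equation}\label{near}
\min_{|y|^2=\ell}\big|P(y)+E(\ell)\sqrt n\big|\le\delta\sqrt n .
\end{equation}
Take two copies of $P$ with correlation $\tau$. Sample $y^1,y^2$ from the Gibbs measure proportional to $e^{-\beta\sqrt n\Re P}$ on $|y|^2=\ell$ for the first copy, and $w^1,w^2$ from that for the second. Write $q_{ij}=\langle y^i,w^j\rangle/\ell$ and $C_{ij}=\frac12\Re\xi(\ell q_{ij})$. For a function $f$ of $q_{11}$, integration by parts gives
$$\frac d{d\tau}\Ex\langle f\rangle=\beta^2n\,\Ex\big\langle f\,(C_{11}-C_{12}-C_{21}+C_{22})\big\rangle .$$
As $\xi$ has no terms of degree below two, $|C_{ij}|\le\xi(\ell)|q_{ij}|^2$. The four overlaps have the same law. So for $f=e^{\gamma n|q_{11}|^2}$ with $\gamma\ge0$, the rearrangement inequality bounds the derivative by $K n\,\Ex\langle f|q_{11}|^2\rangle$, where $K=4\beta^2\xi(\ell)$. Therefore $\Ex\langle e^{(1/2-K\tau)n|q_{11}|^2}\rangle$ is nonincreasing while $K\tau\le\frac12$. At $\tau=0$ the points are independent and uniform, so $\Ex|q_{11}|^{2i}\le i!\,n^{-i}$ and this expectation is at most $2$. Hence $\Ex\langle|q_{11}|^2\rangle\to0$ for some $\tau>0$.

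This last quantity is the expected scalar product of the matrices $\langle yy^*\rangle/\ell$ and $\langle ww^*\rangle/\ell$. By the Hermite expansion it is a power series in $\tau$ whose coefficients are nonnegative and have sum at most $1$. Each coefficient must tend to zero, so $\Ex\langle|q_{11}|^2\rangle\to0$ for every $\tau<1$.

Let $P_i=\sqrt\tau P+\sqrt{1-\tau}P_i'$, $i\le k$, where the $P_i'$ are independent copies of $P$, and sample $y_i$ from the Gibbs measure of $P_i$. With probability tending to one, the normalized overlaps of distinct $y_i$ are at most $k^{-1/2}$ in modulus. By Lemma \ref{max} and Proposition \ref{std}, with probability tending to one we also have
$$-\frac{\Re P(y_i)}{\sqrt n}\ge E(\ell)-C\frac{\log\beta}\beta-C\sqrt{1-\tau},\qquad\frac{|P(y_i)|}{\sqrt n}\le E(\ell)+o(1).$$
Let $Z$ be the minimum of $\big(\frac1k\sum_i|P(y_i)+E(\ell)\sqrt n|^2\big)^{1/2}$ over all $k$-tuples on the sphere satisfying this overlap bound. Taking $\beta$ large and $\tau$ near $1$, we see that the median of $Z$ is eventually below $\delta\sqrt n/2$. For each such tuple the covariance matrix of the $P(y_i)$ has norm at most $2\xi(\ell)$. So $Z$ is a $\sqrt{2\xi(\ell)/k}$-Lipschitz function of the Gaussian coefficients, and $\Prob(Z>\delta\sqrt n)\le e^{-ck\delta^2n}$ with $c=c(\ell)$. As $k$ is arbitrary, (\ref{near}) follows.

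Now choose $s_1<s$ with $E(s_1)>E(s)-\epsilon$, and apply (\ref{near}) to finitely many $\ell\le s_1$. Outside a negligible event, every point of $[-E(s_1),0]$ is within $2\delta$ of a value of $P/\sqrt n$ on $|y|^2\le s_1$. Suppose $a\sqrt n+P$ has no zeros in $|y|^2<s$. Factoring it on each complex line through $0$ gives
$$\big(1-\sqrt{s_1/s}\big)^Na\le\big|a+P(y)/\sqrt n\big|\le2^Na\qquad(|y|^2\le s_1).$$
The left inequality forces $a\le C\delta$, and the right one forces $(2^N+1)a\ge E(s_1)-2\delta$. For small $\delta$ these are incompatible.
\end{proof}

\section{Second key lemma}

For the lower bound we will prescribe $a$ and $a'$ in (\ref{expand}), and must show that the resulting deterministic term dominates $H$. Given $E\ge0$ and $0<t\le1/\omega$, put
\begin{equation}\label{par}
\kappa=\frac1{Nt^2}\ge N-1,\qquad b=N+\frac Et+\kappa,\qquad D=Nt(b-1)=NE+\omega^2t+\frac1t,
\end{equation}
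$$M(\nu)=E\sigma^N-D\nu\sigma^{N-1}.$$
This is the term obtained from $a=E$ and $a'=-t\sqrt{N(b-1)}$, for which $\mu=\omega^2t+1/t$.

\begin{deff}
A pair $(s,t)$ is \emph{matched} if $s=0$ and $0<t\le1/\omega$, or if $s>0$ and $t=t(s)$. Its \emph{radius} is the number $r$ given by (\ref{ball}), where $b$ is given by (\ref{par}) with $E=E(s)$.
\end{deff}

For a matched pair, extend the function $\varphi$ of Lemma \ref{profile} by $\varphi=t$ on $[-1,0]$. If $s=0$ this is the whole definition of $\varphi$. For $u,\ell\le s$ let
$$G(\nu,\ell)=\frac12\left[\big(\xi'(u)-\xi'(v)\big)\varphi(u)+\int_u^\ell\Big(\xi''\varphi+\frac1\varphi\Big)\right].$$
By (\ref{slice}), the trial functions $\chi=\varphi(u+\cdot)$ and $\chi=$ constant give respectively
\begin{equation}\label{trial}
\mathcal G(\eta_\nu,\ell-u)\le G(\nu,\ell)\quad(u\le\ell),\qquad\quad \mathcal G(\eta_\nu,-u)\le\sqrt{u\,\xi'(v)}\quad(u\le0).
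\end{equation}
These two bounds hold whichever $b>1$ is used to define $u$.

\begin{lemma}\label{key}
Let $b$ and $M$ be as in (\ref{par}).

i) If $E\ge0$ and $t<1/\omega$, there exists $c>0$ such that on $\Sigma$
$$|M(\nu)|-\sqrt{u\,\xi'(v)}\ge E+c(|\nu|^2+|y|^2).$$

ii) If $(s,t)$ is matched and $E=E(s)$, then $|M(\nu)|\ge G(\nu,s)$ whenever $u\le s$.
\end{lemma}

\begin{proof}
Replace $\nu$ by the real number $\nu_0=|\sigma|-1\ge-1$. This fixes $v$ and does not increase $u$. As $D\ge E$,
$$|M(\nu)|=|\sigma|^{N-1}\,|D-(D-E)\sigma|\ge M(\nu_0).$$
For fixed $v\le u$, the derivative of $2G$ in $u$ is $(\xi'(u)-\xi'(v))\varphi'(u)-1/\varphi(u)<0$. On $\Sigma$ we have $\xi'(v)\le0$ and $2\nu_0\le v=-(b-1)|\nu|^2-|y|^2$. It therefore suffices to treat real $\nu\ge-1$, with $M$ in place of $|M|$, and in i) to prove the lower bound $E+c|\nu|$ for $-2/b\le\nu\le0$.

Let $k=\sigma^{N-1}$, so that $\xi'(v)=N(k^2-1)$, and set
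$$\Delta(\nu)=2(M-E)+\frac ut+t\xi'(v).$$
Then $\Delta(0)=0$. Using (\ref{par}), $(N-1)k=\sigma k'$ and $Nk'=\xi''(\nu)$, we compute
\begin{equation}\label{der}
\Delta'(\nu)=2t\,(1+b\nu-k)\big(t^{-2}-\xi''(\nu)\big).
\end{equation}
For $\nu<0$ we have $k\ge1+(N-1)\nu>1+b\nu$ and $\xi''(\nu)\le\omega^2\le t^{-2}$. So $\Delta\ge0$ on $[-1,0)$, strictly if $t<1/\omega$.

For i), note that
$$2(M-E)-2\sqrt{u\,\xi'(v)}=\Delta+\Big(\sqrt{-u/t}-\sqrt{-t\xi'(v)}\Big)^2 .$$
This is positive on $[-2/b,0)$, and the square is asymptotic to $2|\nu|(1-\omega t)^2/t$ as $\nu\to0$. Compactness gives i).

For ii), Lemma \ref{profile} and the identity $1/\varphi=1/t+\lambda h$ give
\begin{equation}\label{gap}
2M-2G(\nu,s)=\begin{cases}\Delta,&u\le0,\\ \Delta+\lambda\big(\int_0^uh+\xi(u)-u\xi'(v)\big),&0<u\le s.\end{cases}
\end{equation}
If $\nu\le0$ then $\xi'(v)\le0$, and every term is nonnegative.

Suppose that $\nu>0$, so that $2\nu\le v\le u\le s$. Let $g=1+\kappa\nu-k$. Then $Ng'=t^{-2}-\xi''$, and integrating (\ref{der}) gives
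$$\Delta=Ntg^2+2t(b-\kappa)\int_0^\nu q\big(t^{-2}-\xi''(q)\big)dq .$$
We claim that
$$\frac2{\nu^2}\int_0^\nu q\,\xi''(q)\,dq\le\frac{2\xi(v)}{v^2}\le\frac2{v^2}\int_0^vh\le\frac1{t^2}+\frac{2\lambda h(v)}{3t}.$$
The first inequality holds for each monomial $q^i$ of $\xi''$, since $v\ge2\nu$ and $2^i\ge i+1$. The second is Lemma \ref{profile}. The third follows from $h(q)=q/t^2+\lambda qh(q)/t$ and $h(q)\le qh(v)/v$. Hence
$$\Delta\ge-\tfrac23\lambda(b-\kappa)\nu^2h(v).$$
Since $h$ is increasing, $\xi$ is convex and $u-v=(b-1)\nu^2$, we also have
$$\int_0^uh+\xi(u)-u\xi'(v)\ge(b-1)\nu^2h(v)+2\xi(v)-v\xi'(v).$$
By (\ref{gap}) it remains to show that
$$S:=Q\nu^2h(v)+2\xi(v)-v\xi'(v)\ge0,\qquad\text{where }\ Q=\frac{b-\kappa}3+\kappa-1 .$$
From $E=\int_0^s1/\varphi\ge s/t$ we get $b-\kappa\ge N+\omega^2v$, so $Q\ge(4N-6+\omega^2v)/3$. Further
$$h(v)\ge\frac2v\int_0^vh\ge\frac{2\xi(v)}v,\qquad\nu^2\ge\frac{v^2}{4(1+v)},\qquad(1+v)\xi'(v)=N\xi(v)+\omega^2v .$$
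Substituting these,
$$(1+v)S\ge\big(2\xi(v)-\omega^2v^2\big)+\frac{\omega^2}6v^2\xi(v)-\frac{N-3}3v\,\xi(v).$$
The right side is a polynomial with no terms of degree below three. The coefficient of $v^3$ is $\binom N2\frac{N-1}3$. For $i\ge3$ the coefficient of $v^{i+1}$ is at least $\frac{\omega^2}6\binom N{i-1}-\frac{N-3}3\binom Ni$, which is nonnegative because $\binom Ni\le\frac{N-2}3\binom N{i-1}$. Thus $S\ge0$.
\end{proof}

\section{Main results}

\begin{proof}[Proof of Theorem \ref{main}]
{\em Upper bound for the probability.} Fix $0<s<r^2$, $0<t<1/\omega$ and a small $\epsilon>0$, and define $b$ by (\ref{ball}). By Proposition \ref{std} we may assume that $\psi$ and its first two derivatives are bounded by $K\sqrt m$ on $B(0,r)$. The probability $e^{-cK^2m}$ of the complement is harmless if $K$ is large.

On $\Hole$, a minimum of $|F|$ on $\Sigma$ gives a critical point of $X$. Once this point is moved to $0$, we have $a>0$ and $\mathcal H\ge0$, and $F(0,\cdot)=a\sqrt m+H(0,\cdot)$ has no zeros in $|y|^2<s$. We count such points with Lemma \ref{KR}. The determinant is at most $C_K^m$, so negligible events for $H$ may be discarded. By Lemma \ref{cover} we may then assume $a\ge E(s)-2\epsilon$.

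Since $\mathcal H\ge0$, its determinant is at most $\det(\mu+W)$ times its remaining diagonal entry. The product of $a$ with that entry is, up to sign, a $2\times2$ minor of $m^{-1/2}\nabla^2X$. So $a\det\mathcal H\le C_K\det(\mu+W)$. Let $p(\tau)=\max\{\mu_t+\tau,\ \mu_t-2\omega\}$, and apply
$$\log(\mu+\tau)\le\log p(\tau)+\frac{\mu+\tau}{p(\tau)}-1$$
to each eigenvalue $\tau$ of $W$. Both $\mu$ and $\|W\|$ are bounded by $C_K$. So by (\ref{sc}), outside a negligible event,
$$\tfrac1m\log\det(\mu+W)\le-2\log t-\omega^2t^2-2+2t\mu+\epsilon .$$
The Gaussian integrals in $a$ and $a'$ give
$$\tfrac1m\log\Ex_*\big[e^{2mt\mu}1_{a\ge E(s)-2\epsilon}\big]\le N(b-1)t^2-E(s)^2-2NtE(s)+O(\epsilon).$$
With the term $1-\log(Nb)$ from Lemma \ref{KR}, and with $x=Nbt^2$, the total exponent is $-\Phi_r(s,t)+O(\epsilon)$. As $\Phi_r$ is continuous,
\begin{equation}\label{upper}
\limsup\tfrac1m\log\Prob(\Hole)\le-I_N(r).
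\end{equation}

{\em Lower bound for the probability.} Let $(s,t)$ be a matched pair of radius $r_0>r$, and let $E=E(s)$. By (\ref{par}), $x=Nbt^2=1+NEt+N^2t^2$, so
\begin{equation}\label{value}
\Phi_{r_0}(s,t)=E^2+NEt+\log(1+NEt+N^2t^2).
\end{equation}
We will show that
\begin{equation}\label{lower}
\liminf\tfrac1m\log\Prob(\Hole)\ge-\Phi_{r_0}(s,t).
\end{equation}

Choose $\ell<s$, possibly negative, such that the closure of $B(0,r)$ lies in $\{u+|y|^2<\ell\}$. By Lemma \ref{key} ii), $|M|\ge G(\cdot,\ell)+(s-\ell)/(2t)$ on $\{u\le s\}$. Now move $(E,t)$ slightly so that $E>0$ and $t<1/\omega$. Redefine $b$, $M$ and the coordinates by (\ref{par}), but keep $\varphi$. If the change is small enough, then $B(0,r)\subset\{u+|y|^2\le\ell\}$ still holds, and by uniform continuity $|M|\ge G(\cdot,\ell)+c$ on $\{u\le\ell\}$ for some $c>0$. In addition Lemma \ref{key} i) now applies.

In Lemma \ref{KR}, let $\mathcal P$ be the property that $\Hole$ occurs, that $X=|F|>0$ at the point, and that the point lies over the unique minimum of $|F|$ on $\Sigma$. At most one critical point has this property. So the expected number of such points is a lower bound for $\Prob(\Hole)$.

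Restrict $(a,a')$ to lie within $1/m$ of $(E,-t\sqrt{N(b-1)})$. Under $\Ex_*$ this has probability $e^{-m(E^2+N(b-1)t^2)+o(m)}$, and it gives $F=\sqrt m(M+o(1))+H$. Apply Lemma \ref{max} and (\ref{trial}) to $H(\nu,\cdot)$ for $\nu$ in a fine finite net, and extend to all $\nu$ by Proposition \ref{std}. With probability tending to one we obtain, uniformly,
\begin{align*}
m^{-1/2}|F|&\ge c-o(1)&&\text{on }\{u+|y|^2\le\ell\},\\
m^{-1/2}|F|&\ge a+c\,\mathrm{dist}(\cdot,0)^2-o(1)&&\text{on }\Sigma .
\end{align*}
The first line gives a hole. Since $E>0$, we may also assume that $m^{-1/2}|F|$ has bounded third derivatives in a fixed neighborhood of its critical point $0$. Comparing the second line with Taylor's formula at a small fixed distance gives $\mathcal H\ge c$. Taylor's formula within that distance, and the second line beyond it, then show that $0$ is the unique minimum on $\Sigma$. So $\mathcal P$ holds.

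From $\mathcal H\ge c$ we get $\mu+W\ge c$ and $\det\mathcal H\ge c\det(\mu+W)$. As $\mu\to\mu_t$, (\ref{sc}) shows that $\frac1m\log\det(\mu+W)\to-2\log t+\omega^2t^2$ in probability. Lemma \ref{KR} now bounds the left side of (\ref{lower}) from below by
$$1-\log(Nb)-E^2-N(b-1)t^2-2\log t+\omega^2t^2=-E^2-NEt-\log(1+NEt+N^2t^2).$$
Letting the change in $(E,t)$ tend to zero proves (\ref{lower}).

{\em Conclusion.} By Lemma \ref{profile} the matched pairs form a continuous curve, which runs from $(0,0)$ through $(0,1/\omega)$ and on to $s=\infty$. The squared radius $(1+sb)/(b-1)$ tends to $0$ at one end and to $\infty$ at the other. Let $(s,t)$ be the last point of the curve with radius $r$. Applying (\ref{lower}) to later points which tend to it gives
$$\liminf\tfrac1m\log\Prob(\Hole)\ge-\Phi_r(s,t)\ge-I_N(r).$$
With (\ref{upper}) this proves the theorem, and shows that $I_N(r)=\Phi_r(s,t)$ for this matched pair.
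\end{proof}

\begin{proof}[Proof of Theorem \ref{transition}]
The function $I_N$ is nondecreasing by Theorem \ref{main} and lower semicontinuous by its definition. It is right continuous by (\ref{lower}), applied to the later points used above. So it is continuous.

A matched pair $(0,t)$ has radius given by $r^{-2}=N-1+\kappa$. These radii fill the range $r^2\le\frac1{2(N-1)}$, and for them (\ref{value}) equals $J_N(r)$. Hence (\ref{upper}), (\ref{lower}) and continuity give $I_N=J_N$ in this range.

For larger $r$, the matched pair with $I_N(r)=\Phi_r(s,t)$ has $s>0$. If $N=2$, then $t=1/\sqrt2$, $E=\sqrt2s$, $b=3+2s$ and $s=r^2-\frac12$, and (\ref{value}) gives the stated formula.

Now let $N\ge2$ and $\frac1{2(N-1)}<r^2<\frac1{N-1}$. Since $I_N$ is a supremum, its upper left derivative with respect to $r^2$ is at most
$$\frac{\partial\Phi_r}{\partial(r^2)}=\frac{(x-1)(b-1)}{1+r^2},\qquad\text{while}\qquad\frac{dJ_N}{d(r^2)}=\frac N{(1+r^2)(1-(N-1)r^2)}.$$
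Put $w=1+E/(Nt)$ and $\gamma=w(1-(N-1)s)$. Using $x=Nbt^2=1+N^2t^2w$ and $r^2=(1+sb)/(b-1)$, we find that the ratio of the two derivatives is
$$\gamma+N^2t^2w(\gamma-1).$$
By Lemma \ref{profile}, $E\le s/\varphi(s)=t\xi'(s)$, so $w\le(1+s)^{N-1}$. Bernoulli's inequality gives $\gamma<1$, and so the ratio is less than $1$. Therefore $J_N-I_N$ is strictly increasing in this range, and hence positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
Here $m,N\ge1$ are arbitrary. Let $f_k$ be the homogeneous part of $\psi$ of degree $k$. Norms are taken in $L^2$ of the uniform probability measure on $|z|=r$, so that
$$\|f_k\|^2=\frac{V_k}{d_k}\sum_{|j|=k}|\alpha_j|^2 .$$

On $\Hole$, let $g_k$ be the homogeneous part of degree $k$ of $\log(\psi/\alpha_0)$. Factoring $\psi$ on complex lines shows that $|g_k|\le N/k$ on $|z|=r$. Cauchy's estimate then gives $r|\nabla g_k|\le eN$ there. For a homogeneous polynomial of degree $k$ one has $r^2\|\nabla g_k\|^2=k(m+k-1)\|g_k\|^2$, as is checked on monomials. So $\|g_k\|^2\le e^2N^2/m$.

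Now $\alpha_0g_k-f_k$ depends only on the coefficients of degree less than $k$. Condition on these. By Anderson's inequality, a translated ball has no more Gaussian measure than the centered one. Hence
$$\Prob(\Hole)\le\Prob\Big(\|f_k\|^2\le\frac{e^2N^2}m|\alpha_0|^2\Big)=\Big(1+\frac{mV_k}{e^2N^2d_k}\Big)^{-d_k}.$$
Since $\log(1+\tau)\ge\min\{\tau,1\}\log2$ and $e^{-2}\log2>\frac1{11}$, the upper bound follows.

For the lower bound, Proposition \ref{std} ii) gives an absolute constant $C$ such that $\sup_{B(0,r)}|f_k|\le C\sqrt{NmV_k}$ with probability at least $\frac12$. Let $T=C\sqrt{N\Lambda}$. A hole occurs if $|\alpha_0|>NT$ and $\sup_{B(0,r)}|f_k|\le T$ for $1\le k\le N$, and these events are independent. The first has probability $e^{-C^2N^3\Lambda}$.

If $mV_k\le\Lambda$, the event for $f_k$ has probability at least $\frac12$. Otherwise $d_k\le\Lambda$. Contracting a subset of $\C^{d}$ by a factor $\tau<1$ multiplies its Gaussian measure by at least $\tau^{2d}$, so in this case the probability is at least $\frac12(\Lambda/(mV_k))^{\Lambda}$. Finally $V_k\le(1+r^2)^N$, and the term $k=1$ gives $\Lambda\ge m\min\{1,r^2\}$. Thus each of these $N$ events has probability at least $e^{-C_rN\Lambda}$, and multiplying the estimates completes the proof.
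\end{proof}

\end{document}
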